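\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\DeclareMathOperator*{\argmax}{argmax}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\htheta}{\widehat{\theta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A/B Testing and Best-arm Identification for Logistic Bandits:\\ The Threshold for Robustness to Non-stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-budget best-arm identification (BAI) among $K$ arms in $\R^d$ when rewards are clicks from a logistic model whose parameter changes unpredictably. The goal is to find the arm with the largest time-averaged click probability, which leads by a gap $\Delta$. For linear rewards, an error probability of $K\exp(-T/H)$ with $H=O(d/\Delta^2)$ is attainable however the parameter moves. We show that for logistic rewards, even with bounded logits, the answer depends on how long the parameter stands still. If it is constant over batches of $m$ rounds, the optimal worst-case complexity is
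\[
H=\Theta\Big(\frac{d}{\Delta^2}\Big)\cdot\max\Big\{1,\ \Theta\Big(\frac{d\log(1/\Delta)}{m}\Big)\Big\}^{\Theta(\log(1/\Delta))},
\]
provided $m\gtrsim\log(1/\Delta)\log d$ and $\log(1/\Delta)\le\sqrt d$. Thus batches of order $d\log(1/\Delta)$ are necessary and sufficient to recover the linear rate. A non-adaptive algorithm, \textsf{Poly-BAI}, attains the upper bound on every arm set, and the lower bound holds for fully adaptive learners. When the parameter may change in every round, a much stronger barrier appears. There are multivariate tests with $K$ layouts and only $O(\log^6K)$ features that are as hard as $K$ unrelated arms. In particular, $\exp(\Omega(d^{1/6}))$ samples can be necessary at a constant gap.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Online experiments run while their audience changes. Morning visitors differ from evening visitors, and a promotion can reverse the ranking of two treatments for a day. A natural target in this situation is the counterfactual best treatment, the one that would have earned the most if it had been shown to everyone. Randomization allows us to find it without any model of the time variation.

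In multivariate testing, a treatment is a layout assembled from many components, and there are too many layouts to test separately. \citet{xiong2024} showed that covariates can be exploited without giving up robustness. Suppose arm $x\in\R^d$ has mean reward $x^\top\theta_t$ at time $t$. Then sampling from a G-optimal design finds the counterfactual best of $K$ arms with error probability at most $K\exp(-T\Delta^2/(12d))$, where $\Delta$ is the gap. The sequence $\theta_1,\dots,\theta_T$ can be arbitrary, and the required budget is only logarithmic in $K$.

However, the outcome of such an experiment is usually a click or a purchase, and it is usually modeled by passing the linear score through a sigmoid link $\mu$. This is also true of the system of \citet{hill2017}, which motivates \citet{xiong2024}. In a stationary environment with bounded scores, the link is a mild complication. Under time variation it removes the identity on which the linear guarantee rests:
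\begin{equation}
\label{equ:identity}
\frac1T\sum_{t=1}^Tx^\top\theta_t=x^\top\overline\theta_T,\qquad\text{whereas in general}\qquad
\frac1T\sum_{t=1}^T\mu(x^\top\theta_t)\ne\mu(x^\top\overline\theta_T),
\end{equation}
with $\overline\theta_T$ the average parameter. We therefore ask whether robust testing with covariates is possible in a click model, and how much time variation it can tolerate.

We answer this question for the logistic link. We measure time variation by the number $m$ of consecutive rounds that share a parameter, for example the number of visitors per hour. Between these batches the parameter may jump arbitrarily. We obtain three results.
\begin{itemize}
\item If $m=1$, covariates can be worthless. Some tests with pairwise interactions have $K=\exp(\Omega(d^{1/6}))$ layouts and require $\Omega(K/\Delta^2)$ samples. This holds at a constant gap, and even if the parameter is fixed on $99\%$ of the rounds (Theorem~\ref{theo:collapse}).
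\item Batches of logarithmic length remove this barrier on every arm set. Once $m$ reaches order $d\log(1/\Delta)$, the linear complexity $d/\Delta^2$ is recovered up to a constant (Theorem~\ref{theo:upper}).
\item This threshold is optimal up to a constant factor. Below it, the complexity is multiplied by $(d\log(1/\Delta)/m)^{\Theta(\log(1/\Delta))}$, and adaptive sampling cannot avoid this cost (Theorem~\ref{theo:lower} and Corollary~\ref{coro:law}).
\end{itemize}

Section~\ref{sec:related} reviews related work and Section~\ref{sec:prelim} states the problem. Section~\ref{sec:general} treats unrestricted non-stationarity. Section~\ref{sec:algorithm} gives the algorithm for batched environments, Section~\ref{sec:lower} gives the matching lower bound, and Section~\ref{sec:conclusion} concludes. The paper is theoretical, and all proofs are in the appendices.

\section{RELATED WORK}
\label{sec:related}

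Fixed-budget BAI with adversarial rewards was formulated by \citet{abbasi2018} and extended to linear bandits by \citet{xiong2024}. \citet{maynard2026} determine the arm-set-dependent complexity of the linear problem. \citet{hou2024} study piecewise stationary linear bandits at fixed confidence. In all of these works the mean reward is linear in the parameter.

\textbf{Logistic bandits.} Pure exploration in stationary logistic and generalized linear bandits is studied by \citet{jun2021}, \citet{azizi2022} and \citet{liu2026}. The hardness results of \citet{dong2019} and \citet{jun2021} rely on large logits, for which the link is nearly a step function. Our logits lie in a fixed interval, which may be arbitrarily short. Work on non-stationary generalized linear bandits, such as \citet{lee2026}, bounds dynamic regret by tracking the current parameter. Our target is a time average, and we allow batches that are too short for tracking.

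\textbf{Adversarial bandits with non-linear rewards.} \citet{foster2022} show that adversarial regret is governed by the convex hull of the model class. Like them, we use adversaries that draw parameters i.i.d.\ from a mixture. The closest earlier work is \citet{han2021}. For bandits that choose $k$ of $n$ items, with a link that is not a low-degree polynomial, they prove that the minimax regret is of order $\sqrt{n^kT}$, with constants depending on $k$. Their idea is to hide the best subset in a distribution that looks unchanged to every other subset, and the instance in Theorem~\ref{theo:lower} follows it. That argument needs a fresh parameter in each round, and in our instance the gap decays exponentially in $k$. Theorem~\ref{theo:lower} allows more than $d$ adaptive queries to each parameter. Theorem~\ref{theo:collapse} uses a different construction, in which the gap does not decay at all.

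\textbf{Misspecified models.} \citet{du2020} and \citet{lsw2020} hide one good arm among nearly orthogonal features by adding a small arbitrary error to the rewards. Theorem~\ref{theo:collapse} starts from the same geometry. The difference is that our model is exactly correct in every round, so the error must be produced by the model itself. The step that extracts moments by differentiating the link in a scale parameter goes back to \citet{leshno1993}.

\textbf{Estimation and information bounds.} Our algorithm combines inverse binomial sampling \citep{degroot1959}, U-statistics \citep{hoeffding1948} and the polynomial method for estimating functionals \citep{lepski1999,wu2016}. Recovering moments from many short batches also appears in \citet{tian2017}. Our information bound uses hypercontractivity in the manner of \citet{kkl1988} and \citet{gavinsky2007}. It also uses the regret bound of online gradient descent \citep{zinkevich2003} as a pathwise inequality, a viewpoint developed by \citet{rakhlin2017}.

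\section{PRELIMINARIES}
\label{sec:prelim}

\textbf{Notation.} We write $[a]=\{1,\dots,a\}$ and $\|x\|_A^2=x^\top Ax$. For a distribution $\lambda$ on the arms, $A(\lambda)=\E_{x\sim\lambda}[xx^\top]$, and inverses are taken on the span of the arms. The $j$-th elementary symmetric polynomial is $e_j$, with $e_0=1$. Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on the logit bound $B$ below and may change between occurrences. Constants with subscripts are fixed within each appendix.

\subsection{Logistic Bandits Problem Formulation}

Fix a constant $B>0$ and let
\[
\mu(z)=\frac1{1+e^{-Bz}},\qquad g(z)=2\mu(z)-1=\tanh(Bz/2).
\]
Both functions are analytic and bounded by $1$ in modulus on the strip $|\mathrm{Im}\,z|\le\pi/(2B)$.

\textbf{Batched non-stationary environments.} Let $\X\subset\R^d$ contain $K\ge2$ arms. An environment is a sequence $\theta_1,\dots,\theta_T\in\R^d$, fixed in advance, such that $|x^\top\theta_t|\le1$ for all $x\in\X$ and $t\in[T]$. This is the normalization of \citet{xiong2024}. The environment is \emph{$m$-batched} if $m$ divides $T$ and $\theta_t$ is constant on each batch $\{(i-1)m+1,\dots,im\}$. Thus $m=1$ imposes no restriction and $m=T$ is the stationary case. Batches constrain only the environment, and the learner may adapt after every round. Figure~\ref{fig:protocol} gives the protocol.

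\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Input:} budget $T$; batch length $m$; arm set $\X$; gap bound $\Delta$\\
\textbf{For} $t=1,\dots,T$\\
\hspace*{.25in} Choose $x_t\in\X$ using the past observations and private randomness\\
\hspace*{.25in} Observe a click $r_t\sim\mathrm{Ber}(\mu(x_t^\top\theta_t))$\\
Output an arm $\widehat x\in\X$
\end{minipage}}
\caption{Fixed-budget BAI for non-stationary logistic bandits.}
\label{fig:protocol}
\end{figure}

The value of an arm is $f(x)=\frac1T\sum_{t=1}^T\mu(x^\top\theta_t)$, and $x_{(1)}$ denotes the arm with the largest value. The environment has \emph{gap at least $\Delta$} if $f(x_{(1)})\ge f(x)+\Delta$ for every other arm $x$.

\textbf{Complexity.} Let $H^*(d,m,\Delta)$ be the infimum of all $H$ with the following property. For every finite $\X\subset\R^d$ and every multiple $T$ of $m$, some algorithm satisfies
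\[
\P(\widehat x\ne x_{(1)})\le K\exp(-T/H)
\]
in all $m$-batched environments with gap at least $\Delta$. Suppose that on some arm set every algorithm has worst-case error at least $\frac15e^{-T/H_0}$ for all large $T$. Letting $T\to\infty$ then shows $H^*\ge H_0$.

\subsection{BAI for Linear Bandits in Non-stationary Environments}

By the Kiefer--Wolfowitz theorem \citep[Chapter 21]{ls2020}, every finite $\X\subset\R^d$ has a G-optimal design $\lambda^*$, which satisfies
\begin{equation}
\label{equ:kw}
\max_{x\in\X}\|x\|^2_{A(\lambda^*)^{-1}}\le d.
\end{equation}
The algorithm \textsf{G-BAI} of \citet{xiong2024} draws $x_t\sim\lambda^*$ and averages the vectors $A(\lambda^*)^{-1}x_tr_t$. For linear rewards this average is unbiased for $\overline\theta_T$. The linear analogue of $H^*$ is therefore of order $d/\Delta^2$ for every $m$. Alternatively, one can ignore the features and sample uniformly. With inverse propensity estimates, this gives error at most $K\exp(-cT\Delta^2/K)$ under any bounded reward model \citep{abbasi2018}. These two rates are our benchmarks.

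\section{BAI FOR LOGISTIC BANDITS IN GENERAL NON-STATIONARY ENVIRONMENTS}
\label{sec:general}

In this section we show that, when $m=1$, ignoring the features can be optimal even though their number is polylogarithmic in $K$.

The hard instance is a multivariate test with $kR$ slots and pairwise interactions. Any two candidate layouts agree in at most $k$ slots. Let $w$ be the best layout, and let $a(y)$ be the fraction of slots in which $y$ agrees with $w$. A score proportional to $a$ singles out $w$. It also leaks information, because $a$ varies over $[0,1/R]$ on the other layouts. Now consider
\[
b(y)=R\,a(y)\big(1-a(y)\big).
\]
This is a legal score, since it is linear in the features and lies in $[0,1]$ on all candidates. It magnifies the leak by a factor of about $R$, and it vanishes at $w$. We prove that rare rounds with scores $\alpha b+\beta$ can cancel the leak exactly while leaving the signal at $w$ intact.

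\begin{theorem}[Features can be worthless]
\label{theo:collapse}
For every $K\ge2$ and $\tau\in[1/K,1]$, there is a set of $K$ arms in dimension $d\le C\tau^{-4}\log^6K$ with the following property. For every $\Delta\in(0,c]$, every $T\ge1$ and every algorithm, there is an environment with gap at least $\Delta$ in which
\[
\P(\widehat x\ne x_{(1)})\ge\frac15\exp\Big(-\frac{256\,T\Delta^2}{K}\Big).
\]
In this environment, $\theta_t$ equals one fixed vector in all but at most $\tau\Delta T$ rounds. In particular, $H^*(d,1,\Delta)\ge c\exp(cd^{1/6})/\Delta^2$ for all $d\ge C$.
\end{theorem}

The proof is in Appendix~\ref{app:collapse}. The exponent matches uniform sampling up to a constant, so the complexity of this arm set is $\Theta(K/\Delta^2)$. With linear rewards, the same arm set (for $\tau=1$) has complexity $O(\log^6K/\Delta^2)$.

For a fixed small gap, the theorem gives $H^*(d,1,\Delta)=\exp(d^{\Theta(1)})$. For the upper bound, consider the norm whose unit ball is $\mathrm{conv}(\pm\X)$. Since $\mu$ is $B/4$-Lipschitz, an arm that can be best with gap $\Delta$ is at distance at least $4\Delta/B$ from every other arm. By a volume comparison there are at most $(1+B/(2\Delta))^d$ such arms, and we can sample them uniformly.

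\begin{remark}[Regret]
In the proof, the learner faces exactly the Bernoulli instances used in the regret lower bound of \citet{auer2002}. One unknown arm has mean $\frac12+\Theta(\Delta)$ and the others have mean $\frac12$. Their argument therefore gives regret $\Omega(\min\{T,\sqrt{KT}\})$ against the best fixed arm. So adversarial logistic bandits with bounded logits can force linear regret for $\exp(\Omega(d^{1/6}))$ rounds.
\end{remark}

\section{A ROBUST ALGORITHM FOR BATCHED NON-STATIONARY ENVIRONMENTS}
\label{sec:algorithm}

In this section we present \textsf{Poly-BAI}. A first attempt would fit $\theta$ in each batch and average the fitted click probabilities. Averaging reduces the variance of these fits but not their bias, and for $m<d$ the parameter cannot be fitted at all. We therefore construct an estimate of $\mu(x^\top\theta)$ that may be noisy but is almost unbiased.

\textbf{Removing the link.} A \emph{probe} draws an arm from the G-optimal design and plays it until both outcomes have appeared. The signed harmonic number of the initial run is an exactly unbiased estimate of the logit. One probe thus gives an unbiased estimate of $\theta$ at a constant expected cost (Algorithm~\ref{algo:probe}).

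\textbf{Restoring the link.} Probes in the same batch share a parameter, so a product over $j$ of them is unbiased for $(x^\top\theta)^j$. We replace $\mu$ by a polynomial of degree $k=O(\log(1/\Delta))$. Each monomial is estimated by averaging over all subsets of probes of the right size. We then clip the result to obtain exponential concentration. Algorithm~\ref{algo:poly} gives the details, where $\clip_W$ is the projection onto $[-W,W]$. The constants $c_0,C_1,C_2,C_3$ are specified in Appendix~\ref{app:upper}.

\begin{algorithm}[ht]
\caption{Poly-BAI}
\label{algo:poly}
\begin{algorithmic}[1]
\STATE \textbf{Input:} budget $T$; batch length $m$; arm set $\X\subset\R^d$; gap bound $\Delta$
\STATE Set $k\leftarrow\lceil C_1\log(1/\Delta)\rceil$, $n_0\leftarrow\lceil C_2dk\rceil$, $n\leftarrow\min\{m,n_0\}$ and $\nu\leftarrow\lfloor c_0n/2\rfloor$
\STATE Set $V\leftarrow C_3(d/n)(n_0/n)^{k-1}$ and $W\leftarrow2+4V/\Delta$
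\STATE Let $P(z)=\sum_{j=0}^kP_jz^j$ be the Chebyshev series of $\mu$ on $[-1,1]$, truncated at degree $k$
\STATE Form $\lfloor m/n\rfloor$ disjoint blocks of $n$ consecutive rounds inside each batch
\FOR{each block $i$}
\STATE Call \textsf{Probe} $\nu$ times to get $\htheta_1,\dots,\htheta_\nu$, stopping early if the block ends
\IF{all $\nu$ probes finished}
\STATE $Y_i(x)\leftarrow\clip_W\Big(\sum_{j=0}^kP_j\binom\nu j^{-1}e_j(x^\top\htheta_1,\dots,x^\top\htheta_\nu)\Big)$ for all $x\in\X$
\ELSE
\STATE $Y_i(x)\leftarrow0$ for all $x\in\X$
\ENDIF
\ENDFOR
\RETURN $\argmax_{x\in\X}\sum_iY_i(x)$ \hfill (rounds not used by a probe are played arbitrarily)
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Probe}
\label{algo:probe}
\begin{algorithmic}[1]
\STATE Draw $y\sim\lambda^*$ and play $y$ until both rewards $0$ and $1$ have been observed
\STATE Let $r$ be the first reward and $D$ the length of the initial run of equal rewards
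\RETURN $\htheta\leftarrow A(\lambda^*)^{-1}yZ$, where $Z=\frac{2r-1}{B}\sum_{j=1}^D\frac1j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Error probability of \textsf{Poly-BAI}]
\label{theo:upper}
Let $\Delta\in(0,1/2]$ and $m\ge C\log(1/\Delta)\log(2d)$. For every arm set $\X\subset\R^d$ and every $m$-batched environment with gap at least $\Delta$, Algorithm~\ref{algo:poly} satisfies
\[
\P(\widehat x\ne x_{(1)})\le K\exp\Big(-\frac{T}{H_{\textsf{Poly-BAI}}}\Big),\quad\text{where }
H_{\textsf{Poly-BAI}}=\frac{Cd}{\Delta^2}\max\Big\{1,\frac{Cd\log(1/\Delta)}{m}\Big\}^{C\log(1/\Delta)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For $m\ge Cd\log(1/\Delta)$, this is the guarantee of \textsf{G-BAI} up to a constant. At a fixed gap, batches of length $C\log d$ already give a complexity polynomial in $d$. By Theorem~\ref{theo:collapse}, some lower bound on $m$ is needed for this.

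\textbf{Parameter choice of \textsf{Poly-BAI}.} The input $\Delta$ can be read as a tolerance. Without any gap assumption, the same proof bounds the probability that $f(\widehat x)\le\max_xf(x)-\Delta$. The statistic $Y_i(x)$ takes $O(\nu k)$ operations once the numbers $x^\top\htheta_j$ are known.

\section{A MATCHING LOWER BOUND FOR BATCHED ENVIRONMENTS}
\label{sec:lower}

In this section we show that the dependence on $m$ in Theorem~\ref{theo:upper} cannot be avoided. The arm set is a full factorial test with $k$ slots, $q=\lfloor d/k\rfloor$ choices per slot and main effects only. In each batch every effect is $\pm1/k$ at random, except that the product of the $k$ signs of the best layout is slightly biased.

The difficulty is that the learner may query each parameter more than $d$ times, adaptively, and so may touch every effect many times. We show that a batch nevertheless carries only $O(m/k)$ units of information about the signs, in a R\'enyi sense. Hypercontractivity then limits how much of this information can concern products of $k$ signs. Counting one bit per click would instead give $m$ units and would lose the factor $\log(1/\Delta)$ in the threshold.

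\begin{theorem}[Lower bound for batched environments]
\label{theo:lower}
There is a constant $c_*\in(0,1/2]$, depending only on $B$, such that the following holds. Let $\Delta\le1/16$, let $k\le c_*\log(1/\Delta)$ be an odd positive integer, and suppose that
\[
\Lambda:=\frac{c_*dk}{m+k^2}\ge1.
\]
Then there is a set of $K=\lfloor d/k\rfloor^k$ arms in $\R^d$ with the following property. For every algorithm and every multiple $T$ of $m$ with $T\ge4m\log(20K)/\Delta^2$, some $m$-batched environment with gap at least $\Delta$ has
\[
\P(\widehat x\ne x_{(1)})\ge\frac15\exp\Big(-\frac{T\Delta^2}{4m\Lambda^k}\Big).
\]
\end{theorem}

Together with Theorem~\ref{theo:upper}, this determines the complexity up to the constants in the following display.

\begin{corollary}[The cost of non-stationarity]
\label{coro:law}
Let $\Delta\le c$ and $\ell=\log(1/\Delta)\le\sqrt d$. Then
\[
\frac{cd}{\Delta^2}\max\Big\{1,\frac{cd\ell}{m}\Big\}^{c\ell}\ \le\ H^*(d,m,\Delta)\ \le\ \frac{Cd}{\Delta^2}\max\Big\{1,\frac{Cd\ell}{m}\Big\}^{C\ell}.
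\]
The lower bound holds for every $m\ge1$, and the upper bound holds for $m\ge C\ell\log(2d)$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:lower}. They locate a threshold at $m\asymp d\log(1/\Delta)$. Above it, $H^*\asymp d/\Delta^2$, as in a stationary environment. If $m=o(d\log(1/\Delta))$, then $H^*/d$ exceeds every fixed power of $1/\Delta$. In particular, batches of length $100d$ do not suffice as $\Delta\to0$. For $C\ell\log(2d)\le m\le d^{0.99}$, the complexity is $d^{\Theta(\log(1/\Delta))}$.

\section{CONCLUSIONS AND FUTURE WORK}
\label{sec:conclusion}

With linear rewards, robustness to non-stationarity does not change the worst-case complexity of BAI. With logistic rewards, this remains true when the parameter stays fixed for order $d\log(1/\Delta)$ rounds at a time, and it fails for shorter batches. Those incur a cost that we determined up to constants in its base and exponent. Without batches, the features may be of no use at all.

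We have not determined the complexity for $2\le m<C\log(1/\Delta)\log(2d)$. Do two rounds per parameter already remove the barrier of Theorem~\ref{theo:collapse}? For $m=1$ and a constant gap, we know only that $\log H^*$ lies between $cd^{1/6}$ and $Cd$. Our algorithm also uses the batch boundaries, and we have not optimized the dependence on $B$. Finally, it would be useful to combine \textsf{Poly-BAI} with adaptive allocations, as \citet{xiong2024} do for linear rewards, to obtain faster rates on easy stationary instances.

\newpage
\appendix

\section{A CHANGE-OF-MEASURE LEMMA}

Both lower bounds use the following standard argument. A transcript consists of the learner's random seed together with all actions and rewards.

\begin{lemma}
\label{lem:testing}
Fix an algorithm. For each arm $w$, let $\mathcal E_w$ be a set of environments with best arm $w$, and let $\Pi_w$ be a finitely supported distribution on environments with $\Pi_w(\mathcal E_w)\ge1-\eta>0$. Let $\P_w$ be the law of the transcript when the environment is drawn from $\Pi_w$, and let $\P_0$ be any law on transcripts. Then some environment in $\bigcup_w\mathcal E_w$ has error probability at least
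\[
\frac14\exp\Big(-\frac4K\sum_w\KL(\P_0\|\P_w)\Big)-\eta.
\]
\end{lemma}

\begin{proof}
At least $K-1\ge K/2$ arms satisfy $\P_0(\widehat x\ne w)\ge1/2$. One of them has $\KL(\P_0\|\P_w)\le\frac2K\sum_{w'}\KL(\P_0\|\P_{w'})$. For this arm, data processing gives
\[
\KL(\P_0\|\P_w)\ge\frac12\log\frac1{\P_w(\widehat x\ne w)}-\log2.
\]
Hence $\P_w(\widehat x\ne w)\ge\frac14e^{-2\KL(\P_0\|\P_w)}$. Environments outside $\mathcal E_w$ contribute at most $\eta$ to this probability.
\end{proof}

We will use one special case twice. Suppose all arms pay $\mathrm{Ber}(\frac12)$ under $\P_0$, and that under $\P_w$ only arm $w$ changes, to $\mathrm{Ber}(\frac12+\delta)$ with $0<\delta\le1/4$. Each pull of $w$ contributes $-\frac12\log(1-4\delta^2)\le4\delta^2$ to $\KL(\P_0\|\P_w)$. The chain rule gives
\begin{equation}
\label{equ:needle}
\sum_w\KL(\P_0\|\P_w)\le4\delta^2T.
\end{equation}

\section{LOWER BOUND IN GENERAL NON-STATIONARY ENVIRONMENTS}
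\label{app:collapse}

We first prove Theorem~\ref{theo:collapse} from an interpolation lemma, and then prove the lemma. For integers $k\ge1$ and $R\ge4$ and a real $s\in(0,1]$, define
\[
b_j=\frac jk\Big(1-\frac j{kR}\Big)\quad(0\le j\le k),\qquad h(b)=\frac{1-\sqrt{1-4b/R}}2,\qquad\varphi(b)=g(s\,h(b)).
\]
Then $b_j\in[0,1]$, $h(b_j)=j/(kR)$ and $\varphi(0)=0$. Moreover,
\begin{equation}
\label{equ:spacing}
|b_i-b_j|=\frac{|i-j|}k\Big(1-\frac{i+j}{kR}\Big)\ge\frac{|i-j|}{2k}.
\end{equation}

\begin{lemma}[Exact interpolation with small weights]
\label{lem:interp}
There is $C_0\ge4$ such that the following holds whenever $R\ge C_0k$. There are finitely many pairs $(\alpha_i,\beta_i)\in[-\frac12,\frac12]^2$ and real weights $\omega_i$ with $\|\omega\|_1\le C_0sk/R$ and
\[
\sum_i\omega_i\,g(\alpha_ib_j+\beta_i)=\varphi(b_j)\qquad\text{for }j=0,\dots,k.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{theo:collapse}}

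Assume $\Delta\le\min\{1/64,\ g(1)/8\}$. Set
\[
k=\lceil\log K\rceil,\qquad R=\Big\lceil\frac{8e^9C_0+2B}{g(1)}\cdot\frac k\tau\Big\rceil,\qquad L=kR,\qquad q=8R.
\]

\textbf{The arm set.} A layout is a word in $[q]^L$. The fraction of words that agree with a given word in more than $k$ slots is at most
\[
\binom L{k+1}q^{-(k+1)}\le(e/8)^{k+1}\le e^{-k}.
\]
A greedy choice therefore gives $K\le e^k$ layouts, any two of which agree in at most $k$ slots. We identify the arms with these layouts.

Let $v(y)\in\{0,1\}^{Lq}$ be the one-hot encoding of $y$, and take $v(y)\otimes v(y)$ as its feature vector. The dimension is $64k^2R^4\le C\tau^{-4}\log^6K$. The entries of $v(y)$ sum to $L$, so every polynomial of degree at most two in $v(y)$ is linear in the features.

Fix an arm $w$. Both $a(y)=\langle v(y),v(w)\rangle/L$ and $b(y)=Ra(y)(1-a(y))$ are such polynomials. They satisfy
\begin{equation}
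\label{equ:branches}
(a(w),b(w))=(1,b_0),\qquad(a(y),b(y))\in\{(h(b_j),b_j):0\le j\le k\}\quad\text{for every arm }y\ne w.
\end{equation}

\textbf{The environment.} Choose $s\in(0,1]$ with $g(s)=8\Delta$. Since $g$ is concave on $[0,1]$, we have $s\le8\Delta/g(1)$. Lemma~\ref{lem:interp} gives weights with $\|\omega\|_1\le e^{-9}\tau\Delta$. Under $\Pi_w$, the parameters $\theta_t$ are i.i.d., and the score of arm $y$ is
\[
s\,a(y)\ \text{ with probability }\frac1{1+\|\omega\|_1},\qquad-\mathrm{sign}(\omega_i)\big(\alpha_ib(y)+\beta_i\big)\ \text{ with probability }\frac{|\omega_i|}{1+\|\omega\|_1}.
\]
All scores lie in $[-1,1]$ on all arms. We call rounds of the second kind \emph{perturbed}. Since $g$ is odd, the mean click probability of $y$ is
\[
\frac12+\frac{g(sa(y))-\sum_i\omega_ig(\alpha_ib(y)+\beta_i)}{2(1+\|\omega\|_1)}=\frac12+\frac{g(sa(y))-\varphi(b(y))}{2(1+\|\omega\|_1)}.
\]
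By \eqref{equ:branches}, this equals $\frac12$ for every $y\ne w$. For $y=w$ it equals $\frac12+\delta$, where $\delta=4\Delta/(1+\|\omega\|_1)$.

Each $\theta_t$ is independent of the past and of the arm played at time $t$. So the transcript has exactly the law of a stationary Bernoulli bandit with these means. By \eqref{equ:needle}, $\sum_w\KL(\P_0\|\P_w)\le64\Delta^2T$.

\textbf{The realized gap.} Let $\mathcal E_w$ consist of the sequences in the support of $\Pi_w$ that have at most $\tau\Delta T$ perturbed rounds. We have $g(s/R)\le Bs/(2R)\le2\Delta$. In an unperturbed round, $w$ therefore leads every other arm by at least $(g(s)-g(s/R))/2\ge3\Delta$. In a perturbed round it trails by at most $1$. So every sequence in $\mathcal E_w$ has best arm $w$ and gap at least $3\Delta(1-\Delta)-\Delta\ge\Delta$.

Let $u=\lfloor\tau\Delta T\rfloor+1\ge\max\{1,\tau\Delta T\}$. A union bound over sets of $u$ rounds gives
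\[
1-\Pi_w(\mathcal E_w)\le\Big(\frac{eT\|\omega\|_1}u\Big)^u\le e^{-8u}\le e^{-4}e^{-4\tau\Delta T}\le e^{-4}e^{-256T\Delta^2/K}.
\]
The last step uses $\tau\ge1/K$ and $\Delta\le1/64$. Since $\frac14-e^{-4}\ge\frac15$, Lemma~\ref{lem:testing} gives the stated error probability. The bound on $H^*$ follows by taking $\tau=1$ and $K=\lfloor\exp(cd^{1/6})\rfloor$, and padding the features with zeros. \qed

\subsection{Properties of the Logistic Link}

\begin{lemma}
\label{lem:derivatives}
There is $c_1>0$ such that $\max_{|\beta|\le1/2}|g^{(i)}(\beta)|\ge c_1^i\,i!$ for every $i\ge1$.
\end{lemma}

\begin{proof}
Recall that $\tanh\zeta=\sum_{l\ge0}2\zeta/(\zeta^2+\pi^2(l+\frac12)^2)$. For odd $i$, all summands contribute to the coefficient of $\zeta^i$ with the same sign. Keeping only $l=0$ gives $|g^{(i)}(0)|\ge i!\,(B/\pi)^i$.

Cauchy's estimate on the strip gives $|g^{(i)}(\beta)|\le i!\,(2B/\pi)^i$ for all $i$ and all real $\beta$. For even $i$ we have $g^{(i)}(0)=0$. Taylor's theorem then gives, for $\beta>0$,
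\[
|g^{(i)}(\beta)|\ge\beta\,(i+1)!\,(B/\pi)^{i+1}-\tfrac12\beta^2(i+2)!\,(2B/\pi)^{i+2}.
\]
Take $\beta=\min\{\frac12,\ \pi/(B(i+2)2^{i+2})\}$. The second term is then at most half of the first, and what remains is at least $c^i\,i!$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $\mathcal K\subset\R^{k+1}$ be the convex hull of the vectors $\pm(g(\alpha b_j+\beta))_{j=0}^k$ with $|\alpha|,|\beta|\le\frac12$. This set is compact and symmetric. We must show that $(\varphi(b_j))_j\in(C_0sk/R)\,\mathcal K$. By the bipolar theorem, it suffices to take any $\xi\in\R^{k+1}$ for which
\[
F_\beta(\alpha):=\sum_{j=0}^k\xi_j\,g(\alpha b_j+\beta)\quad\text{satisfies}\quad|F_\beta(\alpha)|\le1\ \text{ for all }\alpha,\beta\in[-\tfrac12,\tfrac12],
\]
and to prove that $\sum_j\xi_j\varphi(b_j)\le C_0sk/R$. Define the moments $M_i=\sum_j\xi_jb_j^i$. Let $N$ be the least integer with $N\ge k$ and $\|\xi\|_1\le e^N$.

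\textbf{Bounding the moments.} Fix a real $\beta\in[-\frac12,\frac12]$ and let $r=\min\{\frac12,\frac\pi{2B}\}$. The function $F_\beta$ is analytic on the complex disc $|\alpha|\le r$. It is bounded by $e^N$ on the disc and by $1$ on the real diameter.

On the upper half-disc, the bounded harmonic function $\frac2\pi\arg\frac{r+\alpha}{r-\alpha}$ equals $0$ on the diameter and $1$ on the arc. It is at most $\frac4\pi\arctan(|\alpha|/r)\le2|\alpha|/r$. The maximum principle for the subharmonic function $\log|F_\beta|$, together with conjugation for the lower half-disc, gives
\[
|F_\beta(\alpha)|\le\exp(2N|\alpha|/r)\qquad\text{for }|\alpha|\le r.
\]
For $1\le i\le N$, Cauchy's estimate on the circle of radius $ri/N$ yields $|F_\beta^{(i)}(0)|\le i!\,(e^2N/(ri))^i$. Now $F_\beta^{(i)}(0)=g^{(i)}(\beta)M_i$ and $F_{1/2}(0)=g(\frac12)M_0$. By Lemma~\ref{lem:derivatives}, there is $C_1\ge e$ such that
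\begin{equation}
\label{equ:moments}
|M_0|\le C_1,\qquad|M_i|\le(C_1N/i)^i\quad\text{for }1\le i\le N.
\end{equation}

\textbf{Bounding $N$.} The last bound in \eqref{equ:moments} increases with $i$ on $[1,N]$, so $|M_i|\le(C_1N/k)^k$ for $0\le i\le k$. Write the Lagrange polynomial $\prod_{l\ne j}\frac{b-b_l}{b_j-b_l}$ as $\sum_{i=0}^kp_{ji}b^i$. Then $\xi_j=\sum_ip_{ji}M_i$. By \eqref{equ:spacing},
\[
\sum_{j,i}|p_{ji}|\le\sum_{j=0}^k\frac{2^k(2k)^k}{j!\,(k-j)!}=\frac{(8k)^k}{k!}\le(8e)^k.
\]
Hence $\|\xi\|_1\le(8eC_1N/k)^k$. If $N>k$, minimality gives $e^{N-1}<\|\xi\|_1$, and so $N/k-1<\log(8eC_1N/k)$. In either case $N\le C_2k$ for a constant $C_2\ge1$.

For $i>N$ we have $|M_i|\le\|\xi\|_1\le e^i$. Combining this with \eqref{equ:moments}, we obtain $|M_i|\le(C_1C_2k)^i$ for every $i\ge1$.

\textbf{Expanding $\varphi$.} Let $r_0=\min\{\frac18,\frac1{2B}\}$. On the complex disc $|b|\le r_0R$, the function $h(b)=(2b/R)/(1+\sqrt{1-4b/R})$ is analytic and satisfies $|h(b)|\le2r_0\le1/B$. Also $|g(z)|\le\tan(B|z|/2)\le B|z|$ for $|z|\le1/B$. So $\varphi$ is analytic on this disc with $|\varphi|\le s$. Its Taylor coefficients therefore satisfy $\varphi_0=0$ and $|\varphi_i|\le s(r_0R)^{-i}$.

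Put $C_0=2C_1C_2/r_0$. If $R\ge C_0k$, all $b_j$ lie inside the disc, and
\[
\sum_j\xi_j\varphi(b_j)=\sum_{i\ge1}\varphi_iM_i\le s\sum_{i\ge1}\Big(\frac{C_0k}{2R}\Big)^i\le\frac{C_0sk}R.\qedhere
\]
\end{proof}

\section{ERROR PROBABILITY OF ALGORITHM~\ref{algo:poly}}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
Fix an arm $x$ and a block with parameter $\theta$, and write $u=x^\top\theta$.

\textbf{A single probe.} Suppose for now that $\theta$ stays in force for as long as the probes need. Condition on the arm $y$ drawn by a probe, and let $p=\mu(y^\top\theta)$. The event $\{r=1,D\ge j\}$ has probability $p^j$, and the event $\{r=0,D\ge j\}$ has probability $(1-p)^j$. Therefore
\[
\E[Z\mid y]=\frac1B\sum_{j\ge1}\frac{p^j-(1-p)^j}j=\frac1B\log\frac p{1-p}=y^\top\theta.
\]
A probe lasts $D+1$ rounds, and $\P(D\ge j\mid y)\le2\mu(1)^j$. So there are constants $c_0,v>0$, depending only on $B$, with $\E e^{c_0(D+1)}\le2$ and $\E[Z^2\mid y]\le v$. The variables $\xi_l=x^\top\htheta_l$ for $l\in[\nu]$ are i.i.d., and by \eqref{equ:kw},
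\[
\E\xi_l=u,\qquad\E\xi_l^2\le v\|x\|^2_{A(\lambda^*)^{-1}}\le vd.
\]
Let $\mathcal A$ be the event that the $\nu$ probes need more than $n$ rounds. Markov's inequality gives $\P(\mathcal A)\le2^\nu e^{-c_0n}\le e^{-c_0n/2}$.

\textbf{The polynomial.} Choose $\rho>1$ so that the Bernstein ellipse $E_\rho$, with foci $\pm1$ and semi-axes summing to $\rho$, lies in the strip $|\mathrm{Im}\,z|\le\pi/(2B)$. Since $\mu$ is analytic and $|\mu|\le1$ there, its $j$-th Chebyshev coefficient is at most $2\rho^{-j}$ in absolute value \citep[Theorem 8.1]{trefethen2013}. We can thus fix $C_1\ge1$ so that $|P-\mu|\le\Delta/16$ on $[-1,1]$. In particular, $|P(u)|\le2$.

The $j$-th Chebyshev polynomial is bounded by $\rho^{j/2}$ on $E_{\sqrt\rho}$. Hence $|P|\le M:=2/(1-\rho^{-1/2})$ on $E_{\sqrt\rho}$. This ellipse contains the closed $r_1$-neighborhood of $[-1,1]$ for some constant $r_1>0$. Cauchy's estimate gives $|P^{(j)}(u)|/j!\le Mr_1^{-j}$ for all $j$.

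\textbf{Choice of constants.} Set $C_4=4v/(c_0r_1^2)$ and $C_3=4M^2C_4$. We choose $C_2\ge\max\{1,2C_4\}$, and then the constant in the assumption on $m$, so that
\begin{equation}
\label{equ:long}
c_0n\ge4k\qquad\text{and}\qquad We^{-c_0n/2}\le\Delta/8.
\end{equation}
To see that this is possible, consider two cases.
\begin{itemize}
\item If $n=n_0$, then $V\le C_3$, so $\log(8W/\Delta)\le Ck$ with $C$ independent of $C_2$. Since $n\ge C_2k$, a large $C_2$ suffices.
\item If $n=m<n_0$, we may assume $m\ge k$. Then $n_0/n\le2C_2d$, so $\log(8W/\Delta)\le Ck\log(2d)$. The assumption on $m$ now suffices.
\end{itemize}
The first inequality in \eqref{equ:long} implies $\nu\ge c_0n/4\ge k$.

\textbf{Variance of the U-statistic.} Let $U=\sum_{j=0}^kP_j\binom\nu j^{-1}e_j(\xi_1,\dots,\xi_\nu)$. We claim that
\[
U=\sum_{j=0}^k\frac{P^{(j)}(u)}{j!}\binom\nu j^{-1}e_j(\xi_1-u,\dots,\xi_\nu-u).
\]
Both sides are symmetric and affine in each variable, and both equal $P(z)$ at $(z,\dots,z)$. Such a function is a linear combination of $e_0,\dots,e_\nu$, so it is determined by its values on the diagonal. This proves the claim.

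Products of the centered variables over distinct index sets are orthogonal. Hence $\E U=P(u)$. Using $\binom\nu j\ge(\nu/j)^j$ and $C_4dk\le n_0/2$, we also get
\begin{align*}
\Var(U)&\le\sum_{j=1}^k\frac{M^2(vd)^j}{r_1^{2j}\binom\nu j}\le M^2\sum_{j=1}^k\Big(\frac{C_4dj}n\Big)^j\\
&\le\frac{M^2C_4d}n\sum_{j=1}^kj\Big(\frac{n_0}{2n}\Big)^{j-1}\le\frac{4M^2C_4d}n\Big(\frac{n_0}n\Big)^{k-1}=V.
\end{align*}

\textbf{Clipping and unfinished blocks.} The statistic computed by the algorithm has the law of $Y=\clip_W(U)\mathbf 1_{\mathcal A^c}$. Since $(t-a)_+\le t^2/(4a)$ for $a>0$,
\[
|\E\,\clip_W(U)-P(u)|\le\E\big(|U-P(u)|-4V/\Delta\big)_+\le\Delta/16.
\]
By \eqref{equ:long}, the event $\mathcal A$ changes the mean by at most $\Delta/8$. Adding the approximation error of $P$ gives $|\E Y-\mu(u)|\le\Delta/4$. Clipping cannot increase the distance to $P(u)$, so
\[
\Var(Y)\le\E(Y-P(u))^2\le V+4\P(\mathcal A)\le V+\Delta.
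\]

\textbf{Final error probability.} There are $N=(T/m)\lfloor m/n\rfloor\ge T/(2n)$ blocks, and their statistics are independent. Every batch contains the same number of blocks. Hence $\widehat f(x)=\frac1N\sum_iY_i(x)$ satisfies $|\E\widehat f(x)-f(x)|\le\Delta/4$.

Suppose the algorithm returns an arm whose value is at most $f(x_{(1)})-\Delta$. Then either $\widehat f(x_{(1)})\le\E\widehat f(x_{(1)})-\Delta/4$, or $\widehat f(x)\ge\E\widehat f(x)+\Delta/4$ for some other arm $x$. We have $|Y_i-\E Y_i|\le2W$ and $W\Delta=2\Delta+4V$. By Bernstein's inequality, each of these $K$ events has probability at most
\[
\exp\Big(-\frac{N\Delta^2/16}{2(V+\Delta)+W\Delta/3}\Big)\le\exp\Big(-\frac{cT\Delta^2}{nV+n\Delta}\Big).
\]
Finally, $nV=C_3d\max\{1,n_0/m\}^{k-1}$, and $n\Delta\le n_0\Delta\le Cd$ because $k\Delta\le C$. This gives the stated complexity.
\end{proof}

\section{LOWER BOUND IN BATCHED ENVIRONMENTS}
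\label{app:lower}

Let $q=\lfloor d/k\rfloor$. The assumption $\Lambda\ge1$ implies $d\ge2k$, so $q\ge2$ and $q\ge d/(2k)$. The arms are all layouts $y\in[q]^k$. The feature vector $x(y)\in\R^{kq}$ is the one-hot encoding of $y$ divided by $k$, padded with zeros if $kq<d$. For $\varepsilon\in\{\pm1\}^{k\times q}$, we have
\[
x(y)^\top\varepsilon=\frac1k\sum_{i=1}^k\varepsilon_{i,y_i}\in[-1,1],\qquad\|x(y)\|_2^2=\frac1k.
\]
Let $\chi_w(\varepsilon)=\prod_{i=1}^k\varepsilon_{i,w_i}$. Expectations $\E_\varepsilon$ and norms of functions of $\varepsilon$ refer to the uniform distribution.

\subsection{The Information in One Batch}

Fix a deterministic adaptive strategy for $m$ rounds. A reward sequence $o=(r_1,\dots,r_m)\in\{0,1\}^m$ determines the feature vectors $x_1,\dots,x_m$ played, and $x_t$ depends only on $r_1,\dots,r_{t-1}$. The probability of $o$ under the parameter $\varepsilon$ is
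\[
L_o(\varepsilon)=\prod_{t=1}^m\mu\big((2r_t-1)x_t^\top\varepsilon\big).
\]

\begin{lemma}
\label{lem:renyi}
For every such strategy, $\sum_o\|L_o\|_2\le\exp(B^2m/k)$.
\end{lemma}

\begin{proof}
Fix $o$, and let $\psi_t(\theta)=\log\mu((2r_t-1)x_t^\top\theta)$ for $\theta\in\R^{kq}$. This function is concave and $\|\nabla\psi_t\|_2^2\le B^2/k$. Define $S_0=0$ and
\[
G_t=\nabla\psi_t(2S_{t-1}),\qquad S_t=S_{t-1}+G_t,\qquad Q(o)=\prod_{t=1}^me^{\psi_t(2S_{t-1})}.
\]
Both $x_t$ and $S_{t-1}$ depend only on $r_1,\dots,r_{t-1}$, and $\mu(z)+\mu(-z)=1$. So $Q$ is a probability distribution on $\{0,1\}^m$.

We have $\|S_m\|_2^2=\sum_t(2\langle G_t,S_{t-1}\rangle+\|G_t\|_2^2)$. Together with concavity, this gives
\[
\log L_o(\varepsilon)\le\log Q(o)+\sum_{t=1}^m\langle G_t,\varepsilon-2S_{t-1}\rangle\le\log Q(o)+\langle S_m,\varepsilon\rangle-\|S_m\|_2^2+\frac{B^2m}k.
\]
The vector $S_m$ depends on $o$ alone, so $\E_\varepsilon e^{2\langle S_m,\varepsilon\rangle}\le e^{2\|S_m\|_2^2}$. Hence $\|L_o\|_2\le Q(o)e^{B^2m/k}$. Summing over $o$ completes the proof.
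\end{proof}

\begin{lemma}
\label{lem:levelk}
For every such strategy,
\[
\sum_{w\in[q]^k}\sum_o\frac{(\E_\varepsilon[L_o\chi_w])^2}{\|L_o\|_1}\le\Big(3e+\frac{4eB^2m}{k^2}\Big)^k.
\]
\end{lemma}

\begin{proof}
The hypercontractive inequality \citep[Chapter 9]{odonnell2014} states that every real function $L$ on the Boolean cube, with Fourier coefficients $\widehat L(S)$, satisfies
\[
\sum_S\delta^{|S|}\widehat L(S)^2\le\|L\|_{1+\delta}^2\qquad\text{for }\delta\in[0,1].
\]
The functions $\chi_w$ are distinct characters of degree $k$. Thus $\sum_w(\E_\varepsilon[L_o\chi_w])^2\le\delta^{-k}\|L_o\|_{1+\delta}^2$.

Take $\delta=(3+4B^2m/k^2)^{-1}\le1/3$ and $\vartheta=4\delta/(1+\delta)\le1$. Interpolation of norms gives $\|L_o\|_{1+\delta}^2\le\|L_o\|_1^{2-\vartheta}\|L_o\|_2^{\vartheta}$. Also $\sum_o\|L_o\|_1=1$. By H\"older's inequality and Lemma~\ref{lem:renyi}, the sum in the statement is at most
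\[
\delta^{-k}\sum_o\|L_o\|_1^{1-\vartheta}\|L_o\|_2^\vartheta\le\delta^{-k}\Big(\sum_o\|L_o\|_2\Big)^\vartheta\le\delta^{-k}e^{4\delta B^2m/k}\le(e/\delta)^k.\qedhere
\]
\end{proof}

\subsection{The Gap Created by a Parity}

\begin{lemma}
\label{lem:parity}
Let $\Gamma_k=\E_\varepsilon[\chi_w(\varepsilon)\mu(x(w)^\top\varepsilon)]$, which does not depend on $w$. There is $\gamma\in(0,1)$, depending only on $B$, such that $|\Gamma_k|\ge\gamma^k$ for every odd $k$.
\end{lemma}

\begin{proof}
We use the classical integral
\[
\mu(z)-\frac12=\frac12\tanh\frac{Bz}2=\int_0^\infty\frac{\sin(B\omega z)}{\sinh(\pi\omega)}\,d\omega.
\]
By independence, $\E_\varepsilon[\chi_we^{\mathrm iB\omega x(w)^\top\varepsilon}]=(\mathrm i\sin(B\omega/k))^k$. Taking imaginary parts and substituting $t=B\omega/k$, we get for odd $k$
\[
|\Gamma_k|=\frac kB\Big|\sum_{j\ge0}(-1)^jI_j\Big|,\qquad\text{where } I_j=\int_0^\pi\frac{\sin^kt}{\sinh(\pi k(t+j\pi)/B)}\,dt.
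\]
Since $\sinh(a+a')\ge e^{a'}\sinh a$ for $a,a'\ge0$, we have $I_{j+1}\le e^{-\pi^2/B}I_j$. The alternating sum is therefore at least $(1-e^{-\pi^2/B})I_0$. Restricting the integral to $[\pi/6,\pi/2]$ gives $I_0\ge2^{-k}e^{-\pi^2k/(2B)}$, and the claim follows.
\end{proof}

\subsection{Proofs of Theorem~\ref{theo:lower} and Corollary~\ref{coro:law}}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Take
\[
c_*=\min\Big\{\frac1{2\log(1/\gamma)},\ \frac{\gamma^2}{128e\max\{3,4B^2\}}\Big\}.
\]
Then $|\Gamma_k|\ge\gamma^k\ge\sqrt\Delta\ge4\Delta$, so $\kappa=2\Delta/\Gamma_k$ satisfies $|\kappa|\le1/2$. Let $N=T/m$. Under $\Pi_w$, the parameters of the $N$ batches are i.i.d.\ with density $1+\kappa\chi_w$ relative to the uniform distribution on signs. Let $\P_0$ be the law of the transcript when they are i.i.d.\ uniform.

\textbf{The realized gap.} Under $\Pi_w$, arm $w$ has mean click probability $\frac12+\kappa\Gamma_k=\frac12+2\Delta$. The score of any other arm omits at least one of the signs in $\chi_w$, so its mean click probability is $\frac12$. Let $\mathcal E_w$ be the set of $m$-batched environments with best arm $w$ and gap at least $\Delta$. We apply Hoeffding's inequality with deviation $\Delta/2$ to each arm and use the assumption on $T$:
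\[
1-\Pi_w(\mathcal E_w)\le Ke^{-N\Delta^2/2}\le\frac1{20}e^{-N\Delta^2/4}\le\frac1{20}\exp\Big(-\frac{N\Delta^2}{4\Lambda^k}\Big).
\]

\textbf{Divergence.} Condition on the learner's seed and on the history before a batch. The strategy in that batch is then deterministic, and the parameter of the batch is independent of what we conditioned on. The sequence $o$ has probability $\|L_o\|_1$ under $\P_0$. Under $\P_w$ it has probability $\|L_o\|_1(1+z_{o,w})$, where
\[
z_{o,w}=\frac{\kappa\,\E_\varepsilon[L_o\chi_w]}{\|L_o\|_1}\in\Big[-\frac12,\frac12\Big],\qquad\sum_o\|L_o\|_1z_{o,w}=0.
\]
On this interval, $-\log(1+z)\le-z+z^2$. So the conditional divergence is at most $\sum_o\|L_o\|_1z_{o,w}^2$.

In the chain rule for $\KL(\P_0\|\P_w)$, the histories are averaged under $\P_0$, which does not depend on $w$. We may therefore sum over $w$ for each history and apply Lemma~\ref{lem:levelk}. With $K=q^k\ge(d/(2k))^k$ and $\kappa^2\le4\Delta^2\gamma^{-2k}$, this gives
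\[
\frac4K\sum_w\KL(\P_0\|\P_w)\le16N\Delta^2\Big(\frac{2e(3k^2+4B^2m)}{\gamma^2dk}\Big)^k\le\frac{16N\Delta^2}{(64\Lambda)^k}\le\frac{N\Delta^2}{4\Lambda^k}.
\]
Since $\frac14-\frac1{20}=\frac15$, Lemma~\ref{lem:testing} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:law}]
The upper bound is Theorem~\ref{theo:upper}.

For the lower bound, first take the standard basis as the arm set. Use the stationary environments in which one arm has click probability $\frac12+\Delta$ and the others have $\frac12$. Lemma~\ref{lem:testing} and \eqref{equ:needle} give $H^*\ge d/(16\Delta^2)$ for every $m$.

Next, let $k$ be the largest odd integer with $k\le c_*\ell$. For small enough $\Delta$, we have $k-2\ge c_*\ell/2$. Put $A=(c_*/2)^3dk/m$, so that $A\ge cd\ell/m$. If $A\le1$, the stationary bound already proves the claim. Suppose $A>1$ and consider two cases.
\begin{itemize}
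\item If $m\ge k^2$, then $\Lambda\ge c_*dk/(2m)\ge A$. Hence $m\Lambda^k\ge(c_*d/2)A^{k-1}$.
\item If $m<k^2$, we use $k\le\sqrt d$. This gives $dk/m\le d^{3/2}$ and $\Lambda\ge c_*\sqrt d/2\ge A^{1/3}$. Hence $m\Lambda^k\ge(c_*^2d/4)A^{(k-2)/3}$.
\end{itemize}
In both cases $\Lambda\ge1$, so Theorem~\ref{theo:lower} applies and gives
\[
H^*\ge\frac{4m\Lambda^k}{\Delta^2}\ge\frac{cd}{\Delta^2}A^{c_*\ell/6}.\qedhere
\]
\end{proof}

\end{document}
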